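\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{Backlog Dominance and a Converse for Threshold-Based Scheduling with Bounded I.I.D. Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with a finite buffer, i.i.d.\ arrivals and a convex power function is known to minimize its average delay by a threshold-based policy. In this paper, we ask which threshold-based policies arise in this way, and what else they optimize. Let the number of arrivals per timeslot have smallest value $0$ and largest value $A\ge2$. Call a policy gradual if it never idles while packets wait, never sends more than $A$ packets, and raises its rate by zero or one when the queue grows by one. We compare a gradual policy with all causal schedulers that use no more power than it does under every convex power function. Among them, it minimizes every increasing convex cost of the steady-state backlog exactly, every backlog quantile to within $A-2$ packets, and every interquantile range to within $2A-3$ packets. Furthermore, every causal scheduler can be replaced, at no cost in power, by a gradual policy that has these guarantees against it. Thresholds are therefore within $A-2$ packets of optimal for every increasing backlog cost, convex or not. The constant $A-2$ is sharp. If all batch sizes $0,\dots,A$ have positive probability, then the policies that are Pareto optimal for some increasing, strictly convex power function are exactly the gradual ones, up to unvisited states. For buffer size $Q$, exactly $\binom{Q-1}{A-1}$ of them are deterministic.
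\end{abstract}

\section{Introduction}
This paper concerns a transmitter that holds packets back in order to save power. Because power is convex in the transmission rate, a smoother output is cheaper, and the price of smoothing is a backlog. The backlog is usually measured by its mean, which gives the average delay. A designer may care as much about its upper quantiles, which determine how often a latency target is missed, or about its spread.

The delay-power tradeoff was studied by dynamic programming in \cite{collins,berry}, and monotone optimal policies were obtained in \cite{goyal,agarwal}. Chen, Chen, Lee and Shroff treated the constrained problem with a finite buffer, first for Bernoulli batches \cite{chen16} and then for arbitrary bounded i.i.d.\ arrivals \cite{chen17}. They showed that the tradeoff curve is piecewise linear and is attained by threshold-based policies. Their analysis also shows that the optimal rate can be taken to grow in unit steps. For Bernoulli batches, they showed that there is no need to idle or to exceed the largest batch \cite[Theorem 2, Corollaries 1 and 2]{chen16}. We call a policy with these three properties \emph{gradual}. Threshold structures for fading channels and Markov arrivals are given in \cite{wang,zhao}.

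These results fix one power function and one convex measure of the queue, and deduce the shape of an optimal policy. They do not say which policies of that shape actually occur, or how such a policy performs under another measure. The usual proofs propagate convexity of a value function, so they do not apply to a tail probability. Stidham and Weber \cite{stidham} do obtain monotone optimal policies for nonconvex increasing holding costs, but they need the queue to decrease by at most one at a time, which adaptive transmission violates. Bounds on queue-length tails under power constraints are studied in \cite{li}.

We start from the policy instead of the cost. In the model of \cite{chen17}, with batches ranging from $0$ to $A\ge 2$, we prove the following.
\begin{enumerate}
\item Every gradual policy dominates every causal scheduler whose output is at least as smooth. Dominance is exact for increasing convex backlog costs. It holds to within $A-2$ packets for all quantiles and $2A-3$ packets for all interquantile ranges (Theorem~\ref{th:own}).
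\item Under any feasible budgets on the mean excess of the rate over each level, one gradual policy dominates all schedulers that meet the budgets (Theorem~\ref{th:budget}). Hence, under a single convex power constraint, gradual policies are within $A-2$ packets of optimal for every increasing cost (Corollary~\ref{cor}). This constant cannot be lowered (Theorem~\ref{th:sharp}).
\item If the arrivals have full support, every gradual policy is delay-optimal for an explicit strictly convex power function, and no other steady state is Pareto optimal for any such function (Theorem~\ref{th:converse}). So convexity alone puts no further restriction on the thresholds.
\end{enumerate}
We are not aware of earlier versions of these statements, but several of the ideas have precedents. The exchange step in Lemma~\ref{lem:split} is the comonotone improvement of Landsberger and Meilijson \cite{lm}. When only the mean rate is constrained, that lemma amounts to the optimality of stop-loss reinsurance \cite{ohlin}. Least feasible elements are classical in optimization and control \cite{cv,yang}. Root's solution of the Skorokhod embedding problem, which is optimal for all increasing convex costs at once \cite{rost}, is a close analogue of the exact part of Theorem~\ref{th:budget}. Recovering a cost from a policy is known in economics as the inverse optimal problem \cite{chang}.

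Section II sets up the model, and Section III contains the main results. Section IV gives a recursion for the least backlog and extends part of Theorem~\ref{th:budget} to Markov arrivals and fading. Section V works out an example, and Section VI concludes. The longer proofs are in the appendices.

\section{System Model}
We use the model of \cite{chen17}. At the end of timeslot $n$, a batch of $a[n]\in\{0,\dots,A\}$ packets arrives. The batches are i.i.d.\ with $\Pr\{a[n]=a\}=\alpha_a$ and mean $E_a$. We assume throughout that
\[
A\ge2,\qquad \alpha_0>0,\qquad \alpha_A>0 .
\]
The buffer holds $Q\ge A$ packets. The scheduler sees the queue length $q[n]$ and sends $s[n]\in\{0,\dots,S\}$ packets, where $S\ge A$. We call $x[n]=q[n]-s[n]$ the \emph{backlog}. To exclude underflow and overflow, it must lie in $\{0,\dots,B\}$, where $B=Q-A$. Then $q[n+1]=x[n]+a[n]$. A scheduler is \emph{causal} if $a[n]$ is independent of the history up to and including $s[n]$. It may use memory and randomization.

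A \emph{steady state} $G$ is a distribution of a pair $(x,s)$ on $\{0,\dots,B\}\times\{0,\dots,S\}$ such that
\begin{equation}\label{eq:balance}
x+s\ \text{ has the same distribution as }\ x+a,
\end{equation}
where $a$ is an independent batch. We write $x_G$, $s_G$ and $q_G=x_G+s_G$ for the corresponding variables. Under any causal scheduler, every limit point of the time-averaged distributions of $(x[n],s[n])$ satisfies \eqref{eq:balance}. Conversely, let $f_{q,s}$ denote the probability that a stationary policy sends $s$ packets in state $q$. Then $G$ is stationary under $f_{q,s}=\Pr\{s_G=s\mid q_G=q\}$. So it suffices to compare steady states. They form the usual polytope of occupation measures \cite{altman}.

For integers $u$ and $k$, define the stop-loss functions
\[
V_G(u)=\E(x_G-u)^+,\qquad C_G(k)=\E(s_G-k)^+ .
\]
Note that $V_G(u)-V_G(u+1)=\Pr\{x_G>u\}$, and that $V_G(u)=V_G(0)-u$ for $u<0$. By Little's law, the average delay is $D_G=1+V_G(0)/E_a$.

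Sending $s$ packets costs power $P_s$, where $P_0=0$ and $P$ is convex. Put $\kappa_k=P_{k+1}-2P_k+P_{k-1}\ge0$. Since $\E s_G=E_a$ by \eqref{eq:balance}, the average power is
\begin{equation}\label{eq:power}
P_G=P_1E_a+\sum_{k=1}^{S-1}\kappa_k\,C_G(k).
\end{equation}
Thus $G$ uses no more power than $F$ under every convex $P$ if and only if $C_G\le C_F$. A steady state is \emph{Pareto optimal} if no other has delay and power both no larger, and one of them smaller.

A stationary policy is \emph{gradual} if $f_{1,1}=f_{Q,A}=1$ and
\[
s'-s\in\{0,1\}\quad\text{whenever}\quad f_{q,s}\,f_{q+1,s'}>0 .
\]
Under such a policy, both the rate and the backlog are nondecreasing in $q$. A run of empty batches leads from any state to $q=0$. Hence a gradual policy $F$ has a unique steady state, which we also denote by $F$. Moreover,
\begin{equation}\label{eq:top}
f_{u+A,A}=1\quad\text{implies}\quad x_F\le u,
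\end{equation}
because the set of states $\{0,\dots,u+A\}$ is then closed.

Gradual policies have a convenient picture in the $(x,s)$ plane. A \emph{path} $\Gamma$ is a sequence of lattice points from $(0,1)$ to $(B,A)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. A policy \emph{follows} $\Gamma$ if
\begin{itemize}
\item for each $(u,k)\in\Gamma$, it sends $k$ packets in state $u+k$;
\item for each diagonal step from $(u,k)$ to $(u+1,k+1)$, it sends $k$ or $k+1$ packets in state $u+k+1$, with arbitrary probabilities.
\end{itemize}
A policy that follows a path is gradual. Conversely, if a gradual policy randomizes in state $q$, then it uses two rates $k$ and $k+1$ there, only $k$ in state $q-1$, and only $k+1$ in state $q+1$. So the points $(q-s,s)$ of its nonrandomized states $q\ge1$ form a path, which it follows.

Finally, let $\xi_G(p)=\min\{u:\Pr\{x_G\le u\}\ge p\}$ be the $p$-quantile of the backlog. We say that $F$ \emph{dominates} $G$ if
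\begin{align}
\E H(x_F)&\le \E H(x_G) &&\text{for all nondecreasing convex } H,\label{eq:D1}\\
\xi_F(p)&\le \xi_G(p)+A-2 &&\text{for } 0<p\le1,\label{eq:D2}\\
\xi_F(p')-\xi_F(p)&\le \xi_G(p')-\xi_G(p)+2A-3 &&\text{for } 0<p<p'\le1.\label{eq:D3}
\end{align}
Condition \eqref{eq:D1} is equivalent to $V_F\le V_G$. It covers the average delay, all moments of the backlog, and the buffer space used. Condition \eqref{eq:D2} says that $x_F$ is stochastically smaller than $x_G+A-2$. Adding an independent batch shows that \eqref{eq:D1} and \eqref{eq:D2} also hold for the queue lengths.

\section{Optimality Properties of Gradual Threshold-Based Policies}
We first express the balance equation through stop-loss functions and obtain a comparison principle. From it we derive the dominance results, and then the converse.

\subsection{Steady State Analysis}
A lattice point $(u,k)$ is \emph{aligned} with a distribution of $(x,s)$ if $(x-u)(s-k)\ge0$ almost surely. For a steady state $G$, define the slack
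\begin{equation}\label{eq:slack}
\Delta_G(u,k)=V_G(u)+C_G(k)-\E V_G(u+k-a).
\end{equation}

\begin{lemma}\label{lem:slack}
Let $G$ be a steady state.
\begin{enumerate}
\item For all integers $u,k$ we have $\Delta_G(u,k)\ge0$, with equality if and only if $(u,k)$ is aligned with $G$.
\item $G$ is the steady state of a policy following $\Gamma$ if and only if every point of $\Gamma$ is aligned with $G$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By \eqref{eq:balance}, $\E V_G(u+k-a)=\E(x_G+s_G-u-k)^+$. Now use
\begin{equation}\label{eq:basic}
(x-u)^++(s-k)^+\ge(x+s-u-k)^+,
\end{equation}
which is an equality exactly when $(x-u)(s-k)\ge0$.

2) Under a policy following $\Gamma$, the pair $(x,s)$ is the origin, a point of $\Gamma$, or a corner of a unit square that $\Gamma$ crosses diagonally. Each of these is coordinatewise comparable with every point of $\Gamma$, which gives alignment. Conversely, assume alignment, and let $(x,s)\ne(0,0)$ be in the support. If $x+s=u+k$ for some $(u,k)\in\Gamma$, alignment forces $s=k$. Otherwise $x+s=u+k+1$ for a point $(u,k)$ that starts a diagonal step, and alignment forces $s\in\{k,k+1\}$. In states of probability zero, we may choose actions that follow $\Gamma$.
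\end{IEEEproof}

Subtracting the slack equality for one steady state from the slack inequality for another gives a function with a minimum principle. This leads to the next lemma.

\begin{lemma}\label{lem:compare}
Let $F$ and $G$ be steady states, and let $N$ be the largest value of $x_F$. Suppose that for each $0\le u<N$ there is a rate $k(u)\in\{1,\dots,A-1\}$ such that $(u,k(u))$ is aligned with $F$ and $C_G(k(u))\le C_F(k(u))$. Then $F$ dominates $G$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\subsection{Dominance over Causal Schedulers}
\begin{theorem}\label{th:own}
A gradual policy $F$ dominates every steady state $G$ with $C_G(k)\le C_F(k)$ for $k=1,\dots,A-1$. In particular, it dominates every $G$ that uses no more power than $F$ under all convex power functions.
\end{theorem}
\begin{IEEEproof}
Let $F$ follow $\Gamma$, and let $(u_0,A)$ be the first point of $\Gamma$ with rate $A$. By \eqref{eq:top}, $x_F\le u_0$. For each $0\le u<u_0$, the path contains a point $(u,k)$ with $1\le k\le A-1$. This point is aligned with $F$ by Lemma~\ref{lem:slack}, so Lemma~\ref{lem:compare} applies.
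\end{IEEEproof}

In Theorem~\ref{th:own}, the bounds on the competitor come from $F$. They can also be prescribed freely. Given \emph{budgets} $c_1,\dots,c_{A-1}\in[0,\infty]$, we say that $G$ \emph{meets} them if $C_G(k)\le c_k$ for each $k$.

\begin{theorem}\label{th:budget}
If some steady state meets the budgets, then there is a gradual policy that meets them and dominates every steady state that meets them.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:budget}.
\end{IEEEproof}

\begin{corollary}\label{cor}
For every steady state $G$, there is a gradual policy $F$ that dominates $G$ and satisfies $P_F\le P_G$ under every convex power function. In particular, for every nondecreasing $H$, convex or not,
\[
\E H\big(q_F-(A-2)\big)\le\E H(q_G).
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:budget} with $c_k=C_G(k)$. Since $C_F(k)=0$ for $k\ge A$, the power comparison follows from \eqref{eq:power}. The last inequality is \eqref{eq:D2} for the queue lengths.
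\end{IEEEproof}

For example, suppose that some causal scheduler achieves $\Pr\{q>t\}\le\eta$ under an average power constraint. Then a gradual policy achieves $\Pr\{q>t+A-2\}\le\eta$ under the same constraint, with no larger average delay. The allowance does not depend on $Q$, $S$, $t$, $\eta$, the power function or the arrival probabilities. It is zero for $A=2$, and the next theorem shows that it is best possible for every larger $A$.

\begin{theorem}\label{th:sharp}
For every $A\ge3$, there are an arrival distribution on $\{0,A\}$, a buffer size, a steady state $G$ and a level $t$ such that
\begin{equation}\label{eq:sharp}
\Pr\{q_F>t+A-3\}>\Pr\{q_G>t\}
\end{equation}
holds
\begin{enumerate}
\item for some gradual $F$ with $C_G\le C_F$;
\item for every gradual $F$ with $P_F\le P_G$ under the power function $P_s=s+(s-A+1)^+$.
\end{enumerate}
Hence $A-2$ cannot be replaced by $A-3$ in Theorem~\ref{th:own}, Theorem~\ref{th:budget} or Corollary~\ref{cor}.
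\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\subsection{The Exact Set of Delay-Optimal Policies}
In this subsection, assume that $\alpha_a>0$ for all $0\le a\le A$. We attach a power function to each path $\Gamma$ by means of an auxiliary random walk. The walk starts at $0$. At a position $u\le B$, it picks $k$ uniformly among the rates with $(u,k)\in\Gamma$, draws a fresh batch $a$, and moves to $(u+k-a)^+$. It stops once it exceeds $B$. Let $y(u,k)$ be the expected number of times that it uses the point $(u,k)$, and define
\begin{equation}\label{eq:PGamma}
P^\Gamma_s=s+\sum_{(u,k)\in\Gamma}y(u,k)\,(s-k)^++\sum_{k=A+1}^{S}(s-k)^+ .
\end{equation}

\begin{theorem}\label{th:converse}
Assume that $\alpha_a>0$ for all $0\le a\le A$.
\begin{enumerate}
\item For every path $\Gamma$, the function $P^\Gamma$ is increasing and strictly convex. Under it, the minimizers of $D_G+P_G/E_a$ are exactly the steady states of the policies following $\Gamma$.
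\item A steady state is Pareto optimal for some increasing, strictly convex power function if and only if it is the steady state of a gradual policy.
\item Exactly $\binom{Q-1}{A-1}$ of these steady states come from deterministic policies. Each of them is, for a suitable power function, the only steady state at some vertex of the optimal tradeoff curve.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Thus the set of policies that can be optimal is the same for all arrival distributions with full support. The construction also produces ties. If $\Gamma$ has $j\ge1$ diagonal steps, then under $P^\Gamma$ two adjacent vertices of the curve are attained only by policies that differ in $j$ states (Appendix~\ref{app:converse}, Part IV). The statement in \cite[Theorem 1]{chen17} that adjacent vertices differ in one state must therefore be read as excluding such ties, or as allowing collinear vertices. We do not use that statement.

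\section{Recursion to Obtain the Least Backlog}
\subsection{I.I.D. Arrivals}
The backlog distribution in Theorem~\ref{th:budget} can be found without Lagrange multipliers and without choosing a cost. Extend any function $V$ on $\{0,1,\dots\}$ by $V(u)=V(0)-u$ for $u<0$. Put $c_A=0$, and define
\begin{equation}\label{eq:T}
\T V(u)=\max_{1\le k\le A}\big\{\E V(u+k-a)-c_k\big\},\qquad u\ge0 .
\end{equation}
Start from $V^{(0)}(u)=0$ for $u\ge0$, and let $V^{(m+1)}=\T V^{(m)}$. Appendix~\ref{app:budget} shows that this sequence increases, and that the budgets are feasible if and only if $V^{(m)}(B)=0$ for all $m$. In that case the limit is $V_F$, whose second differences are the backlog probabilities. The recursion does not involve $Q$. So once the budgets are feasible, a larger buffer does not change the least backlog.

\subsection{Markov Arrivals and Fading}
In this subsection only, let $z[n]$ be a finite irreducible Markov chain that the scheduler observes at the start of timeslot $n$. Given the history, let the distribution of $(a[n],z[n+1])$ depend only on $z[n]$. Batches are still bounded by $A$. The variable $z$ may hold a channel state and the previous batch, as in \cite{zhao}.

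A steady state is now a distribution of $(z,x,s)$ such that $(z,x+s)$ is distributed as $(z',x+a)$. Here $(a,z')$ is drawn according to $z$, conditionally independently of $(x,s)$. The budgets are imposed in each state $z$:
\[
\E[(s-k)^+\mid z]\le c_k(z),\qquad 0\le k<S .
\]
They control every state-dependent power function that is increasing and convex in $s$.

\begin{theorem}\label{th:markov}
If these budgets are feasible, then they are met by a steady state $F$ with the following properties.
\begin{enumerate}
\item For each $z$, both the rate and the backlog are nondecreasing in the queue length on the support of $F$.
\item For every $G$ meeting the budgets, every $z$ and every nondecreasing convex $H$, we have $\E[H(x_F)\mid z]\le\E[H(x_G)\mid z]$.
\item If $z[n]$ and $a[n]$ are two independent i.i.d.\ sequences, then also $\xi_F(p)\le\xi_G(p)+S-1$ for all such $G$ and all $0<p\le1$.
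\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:markov}.
\end{IEEEproof}

\section{Numerical Example}
Let $A=S=3$ and $Q=5$, and let the batches be uniform on $\{0,1,2,3\}$. There are $\binom42=6$ deterministic gradual policies. For each of them, the backlog is a Markov chain on $\{0,1,2\}$, and solving its balance equations gives Table~\ref{tab}. By \eqref{eq:power}, minimizing $D_F+P_F/E_a$ amounts to minimizing $\E x_F+\kappa_1C_F(1)+\kappa_2C_F(2)$. The last column gives second differences of the power function for which the row is the unique minimizer. All six policies occur, as Theorem~\ref{th:converse} requires.

\begin{table}[ht]
\centering
\caption{The Deterministic Gradual Policies for $A=3$, $Q=5$ and Uniform Arrivals}
\label{tab}
\begin{tabular}{ccccc}
\toprule
Rates in states $1,\dots,5$ & $\E x_F$ & $C_F(1)$ & $C_F(2)$ & $(\kappa_1,\kappa_2)$\\
\midrule
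$1,2,3,3,3$ & $0$ & $3/4$ & $1/4$ & $(1,1)$\\
$1,2,2,3,3$ & $1/3$ & $2/3$ & $1/12$ & $(2,2)$\\
$1,2,2,2,3$ & $1/2$ & $21/32$ & $1/32$ & $(1,4)$\\
$1,1,2,3,3$ & $2/3$ & $7/12$ & $1/6$ & $(8,1)$\\
$1,1,2,2,3$ & $1$ & $9/16$ & $1/16$ & $(8,4)$\\
$1,1,1,2,3$ & $3/2$ & $17/32$ & $5/32$ & $(20,1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For bounded i.i.d.\ arrivals with $\alpha_0,\alpha_A>0$, a gradual threshold-based policy controls the whole backlog distribution. Among causal schedulers whose output is at least as smooth, it minimizes all increasing convex costs, and it minimizes all quantiles up to the sharp allowance of $A-2$ packets. When the arrivals have full support, the gradual policies are precisely those selected by strictly convex power functions. We have not determined the best constant in \eqref{eq:D3}, or whether a quantile bound holds for general Markov arrivals.

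\appendices

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
If $N=0$, then $x_F=0$ and there is nothing to prove. Let $N\ge1$.

\textbf{Part I. A minimum principle.}
For an integer $m$, put $d_m(u)=V_G(u+m)-V_F(u)$. Then
\begin{equation}\label{eq:diff}
d_m(u)-d_m(u+1)=\Pr\{x_G>u+m\}-\Pr\{x_F>u\}.
\end{equation}
By Lemma~\ref{lem:slack}, $\Delta_G(u+m,k(u))\ge0=\Delta_F(u,k(u))$. Subtracting, and using $C_G(k(u))\le C_F(k(u))$, we get
\begin{equation}\label{eq:super}
d_m(u)\ge\sum_{a=0}^A\alpha_a\,d_m\big(u+k(u)-a\big),\qquad 0\le u<N .
\end{equation}
All arguments on the right lie in $[u-A+1,u+A-1]$. The one with $a=0$ exceeds $u$ and has positive weight. Therefore:
\begin{quote}
$(\ast)$ No $v\in\{0,\dots,N-1\}$ is the largest minimizer of $d_m$ over a set of integers containing $[v-A+1,v+A-1]$.
\end{quote}
Indeed, at such a $v$, every value of $d_m$ on the right of \eqref{eq:super} would be at least $d_m(v)$, and the one with $a=0$ would be larger.

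\textbf{Part II. Convex costs and quantiles.}
The function $d_0$ is constant on $u\le0$. Fix $0\le u<N$, and let $v\ge0$ be the largest minimizer of $d_0$ on $(-\infty,u+A-1]$. By $(\ast)$,
\begin{equation}\label{eq:v}
u<v\le u+A-1 .
\end{equation}
On $[N,\infty)$ we have $d_0=V_G\ge0$. Taking $u=N-1$ in \eqref{eq:v} therefore gives $d_0\ge0$ everywhere, which is \eqref{eq:D1}.

For general $u$, we have $d_0(u)\ge d_0(v)$. By \eqref{eq:diff}, some $j$ with $u\le j\le v-1\le u+A-2$ satisfies $\Pr\{x_G>j\}\ge\Pr\{x_F>j\}$. Hence
\[
\Pr\{x_G>u\}\ge\Pr\{x_F>u+A-2\}.
\]
This inequality is trivial for $u<0$ and for $u\ge N$, so \eqref{eq:D2} follows.

\textbf{Part III. Interquantile ranges.}
Suppose that \eqref{eq:D3} fails, and put $l=\xi_F(p)$ and $l'=\xi_F(p')$. Then $l'-l\ge\xi_G(p')-\xi_G(p)+2A-2$. So we can choose $m$ such that $g=\xi_G(p)-m$ and $g'=\xi_G(p')-m$ satisfy
\[
l+A-1\le g\le g'\le l'-A+1 .
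\]
For $l\le u<g$, we have $\Pr\{x_F\le u\}\ge p>\Pr\{x_G\le u+m\}$, so $d_m(u)>d_m(u+1)$. For $g'\le u<l'$, we have $\Pr\{x_G\le u+m\}\ge p'>\Pr\{x_F\le u\}$, so $d_m(u)<d_m(u+1)$. Hence the largest minimizer $v$ of $d_m$ on $[l,l']$ lies in $[g,g']$. Then $0\le v<N$ and $[v-A+1,v+A-1]\subseteq[l,l']$, which contradicts $(\ast)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:budget}}\label{app:budget}
We first solve the problem for a single timeslot, and then iterate.

\subsection{Splitting a Given Queue Length}
\begin{lemma}\label{lem:split}
Let $q$ be a bounded random variable with values in $\{0,1,\dots\}$. Let $c_0,\dots,c_K\in[0,\infty]$ with $c_K=0$. There is a pair $(x,s)$ of nonnegative integer random variables, with $x+s$ distributed as $q$, such that:
\begin{enumerate}
\item $\E(s-k)^+\le c_k$ for $0\le k\le K$;
\item if $(x,s)$ and $(x',s')$ are support points with $x<x'$ and $s>s'$, then $x'=x+1$ and $s=s'+1$;
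\item for every $u\ge0$, \ $\E(x-u)^+=\max_{0\le k\le K}\{\E(q-u-k)^+-c_k\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The joint distributions that have the right sum and satisfy 1) form a compact set. It is nonempty, since $s=0$ is allowed. Choose a member that minimizes $\E x^2$ and, subject to that, minimizes $\E s^2$.

Take two support points as in 2). Move a small mass $\delta$ from $(x,s)$ to $(x+1,s-1)$, and the same mass from $(x',s')$ to $(x'-1,s'+1)$. The distribution of the sum is unchanged. No convex function of the rate increases in mean, so 1) still holds. The two second moments fall by $2\delta(x'-x-1)$ and $2\delta(s-s'-1)$. By minimality both amounts vanish, which proves 2).

In 3), the inequality $\ge$ follows from \eqref{eq:basic} and 1). If $\Pr\{x>u\}=0$, equality holds because the term $k=K$ is nonnegative. Otherwise, let $k_2\le K$ be the smallest rate among support points with backlog above $u$, and let $(x_2,k_2)$ be such a point. Let $k_1$ be the largest rate among support points with backlog below $u$, and let $(x_1,k_1)$ be such a point. If there is none, put $k_1=0$. Since $x_2-x_1\ge2$ when $x_1$ exists, property 2) gives $k_1\le k_2$. Every $(u,k)$ with $k_1\le k\le k_2$ is aligned, so for these $k$,
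\[
\E(x-u)^+=\E(q-u-k)^+-\E(s-k)^+ .
\]
It remains to show that $\E(s-k)^+=c_k$ for one of them.

Suppose that all these budgets are slack. Then $k_2<K$. Move a small mass $\delta$ from $(x_2,k_2)$ to $(x_2-1,k_2+1)$. If $k_1>0$, also move mass $\delta$ from $(x_1,k_1)$ to $(x_1+1,k_1-1)$. For $k\ge0$, the net effect is to raise $\E(s-k)^+$ by $\delta$ if $k_1\le k\le k_2$, and to leave it unchanged otherwise. So 1) still holds for small $\delta$. But $\E x^2$ falls by $\delta(2x_2-1)>0$ if $k_1=0$, and by $2\delta(x_2-x_1-1)>0$ if $k_1>0$. This contradicts minimality.
\end{IEEEproof}

Property 2) has the following consequence. If two support points have different sums, then the one with the smaller sum is coordinatewise no larger than the other.

\subsection{Construction of the Policy}
We use Lemma~\ref{lem:split} with $K=A$, $c_0=\infty$ and $c_A=0$.

\textbf{Part I. The recursion converges.}
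Suppose that $V$ is the stop-loss function of a bounded nonnegative integer variable $x$. Applying Lemma~\ref{lem:split} to $q=x+a$ shows that $\T V$ is again such a function. So every $V^{(m)}$ is one. The map $\T$ preserves order and $V^{(1)}\ge V^{(0)}$, so the sequence increases.

Let $G$ meet the budgets. Then $V_G\ge\T V_G$. For the terms $k<A$ in \eqref{eq:T}, this follows from Lemma~\ref{lem:slack}. For $k=A$, it holds because $V_G$ is nonincreasing and $a\le A$. By induction $V^{(m)}\le V_G$, and so $V^{(m)}(B)=0$ for all $m$.

The construction below uses only this last fact. It says that all the iterates describe distributions on $\{0,\dots,B\}$. Their limit $V^*$ is then the stop-loss function of a variable $x^*$ on $\{0,\dots,B\}$, and $\T V^*=V^*$ by continuity. Apply Lemma~\ref{lem:split} to $q=x^*+a$. The resulting $x$ has stop-loss function $\T V^*=V^*$, so it is distributed as $x^*$. Hence the pair $(x,s)$ is a steady state $F$. It meets the budgets, and $s_F\le A$.

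\textbf{Part II. $F$ dominates.}
Let $N$ be the largest value of $x_F$. For $0\le u<N$, let $k(u)$ attain the maximum in $V_F(u)=\T V_F(u)$. We have $V_F(u+A)<V_F(u)$ and $\alpha_0>0$, so $\E V_F(u+A-a)<V_F(u)$. Thus $1\le k(u)\le A-1$. By \eqref{eq:slack},
\[
0\le\Delta_F(u,k(u))=C_F(k(u))-c_{k(u)}\le0 .
\]
So $(u,k(u))$ is aligned with $F$, and $C_F(k(u))=c_{k(u)}\ge C_G(k(u))$ for every $G$ that meets the budgets. By Lemma~\ref{lem:compare}, $F$ dominates every such $G$.

\textbf{Part III. $F$ is gradual.}
If $N\ge1$, the alignment of $(0,k(0))$ shows that $x_F>0$ implies $s_F\ge1$. So, for any $N$, every support point other than the origin lies in $[0,B]\times[1,A]$.

List the positive values of $q_F$ in increasing order. By property 2), the support points whose sum is the $i$th value are either a single point or a pair $(u,k+1)$, $(u+1,k)$. Let $\underline{b}_i$ and $\overline{b}_i$ be their coordinatewise minimum and maximum. By the consequence of 2) noted above,
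\[
(0,1)\le\underline{b}_1\le\overline{b}_1\le\underline{b}_2\le\overline{b}_2\le\dots\le(B,A).
\]
Join $\underline{b}_i$ to $\overline{b}_i$ by a diagonal step when they differ, and fill the other gaps with horizontal and vertical steps. Every point of the resulting path is comparable with every support point, and so is aligned with $F$. By Lemma~\ref{lem:slack}, $F$ is the steady state of a gradual policy.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
Put $J=A-1\ge2$, and let
\[
\alpha_0=\epsilon=\frac1{1+A+\dots+A^J},\qquad\alpha_A=1-\epsilon,\qquad\rho=\frac{\epsilon}{1-\epsilon}.
\]
Then $\sum_{i=1}^J\rho A^i=1$, $J\rho<1$ and $A\epsilon<A^{1-J}$. Fix $w$ with $A\epsilon<w<A^{1-J}$.

\textbf{Part I. A family of gradual policies.}
For $N\le B$, let $F_N$ send $\min\{q,J\}$ packets if $q<N+A$, and $A$ packets otherwise. Its steady-state backlog lies in $\{0,\dots,N\}$ and does not depend on $B$. It moves from $x$ to $\min\{x+1,N\}$ with probability $1-\epsilon$, and to $(x-J)^+$ with probability $\epsilon$. Balancing the flow across each cut gives $\Pr\{x_{F_N}=N-j\}=r_j/R_N$, where
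\[
r_0=1,\qquad r_j=\rho\,(r_{j-1}+\dots+r_{j-J})\ \ (j\ge1),\qquad R_N=\sum_{j=0}^Nr_j,
\]
and $r_j=0$ for $j<0$. Summing the recursion shows that $R_N$ increases to $1/(1-J\rho)$. Hence
\begin{equation}\label{eq:atom}
C_{F_N}(J)=\Pr\{q_{F_N}=N+A\}=\frac{1-\epsilon}{R_N}\ge(1-\epsilon)(1-J\rho)=1-A\epsilon>1-w .
\end{equation}

The sequence $A^jr_j$ is the renewal sequence of the aperiodic distribution $(\rho A^i)_{1\le i\le J}$. By the renewal theorem \cite[Ch.~XIII]{feller}, it converges to the reciprocal of the mean of that distribution, which is positive. For $1\le k\le J\le N$, a rate below $k$ occurs only when a backlog below $k$ is followed by an empty batch. Therefore
\[
L_N(k):=\E(k-s_{F_N})^+=\frac{\epsilon}{R_N}\sum_{i=0}^{k-1}(k-i)\,r_{N-i},
\]
and $A^NL_N(k)$ has a finite positive limit. In particular, $L_N(k)\to0$ and $L_{N-J+1}(k)/L_N(k)\to A^{J-1}<1/w$.

\textbf{Part II. The competitor.}
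By Part I, we can choose $N$, and then $M>N$, so large that
\[
wL_{N-J+1}(k)+(1-w)L_M(k)<L_N(k),\qquad k=1,\dots,J .
\]
Take $Q=M+A$, and let $G$ be the mixture $wF_{N-J+1}+(1-w)F_M$ of steady states. It is a steady state, and $s_G\le A$. Since $C(k)=E_a-k+\E(k-s)^+$ for every steady state,
\begin{equation}\label{eq:strict}
C_G(k)<C_{F_N}(k),\qquad k=1,\dots,J .
\end{equation}
Under $F_{N-J+1}$, the queue length is at most $N+2$. With $t=N+2$, we thus have $\Pr\{q_G>t\}\le1-w$. Since $t+A-3=N+A-1$, inequality \eqref{eq:atom} gives \eqref{eq:sharp} for $F=F_N$. This proves 1).

\textbf{Part III. A single power function.}
Let $F$ be as in 2). By \eqref{eq:strict}, $C_F(J)\le C_G(J)<C_{F_N}(J)$. The points $(u,J)$ with $0\le u<N$ lie on the path of $F_N$. So Lemma~\ref{lem:compare}, with $k(u)=J$, shows that $F_N$ dominates $F$. In particular, $V_F(N-1)\ge V_{F_N}(N-1)=1/R_N$.

Suppose that $F$ sends $A$ packets with probability one in state $N+A$. Then $x_F\le N$ by \eqref{eq:top}, so $\Pr\{x_F=N\}=V_F(N-1)\ge1/R_N$. This gives $C_F(J)\ge(1-\epsilon)/R_N=C_{F_N}(J)$, a contradiction.

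Being gradual, $F$ therefore sends at most $J$ packets in all states below $N+A$. So in no state does it send more than $F_N$. Drive both policies from an empty buffer with the same arrivals. Since the backlog left by $F_N$ is nondecreasing in $q$, the queue under $F$ is never shorter than the queue under $F_N$. Hence \eqref{eq:sharp} passes from $F_N$ to $F$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}
\textbf{Part I. Proof of 1).}
Whichever rate $k$ is picked at $u$, the walk moves to $u+1$ with probability $\alpha_{k-1}>0$. So its lifetime has finite mean, and $0<y(u,k)<\infty$ at every point of $\Gamma$. Since $\Gamma$ contains each rate $1,\dots,A$, the function \eqref{eq:PGamma} is increasing and strictly convex.

Let $G$ be a steady state. Using $V_G(v)=V_G(v^+)+(-v)^+$ in \eqref{eq:slack}, we obtain
\[
V_G(u)-\E V_G\big((u+k-a)^+\big)+C_G(k)=\E(a-u-k)^++\Delta_G(u,k).
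\]
Multiply by $y(u,k)$ and sum over $\Gamma$. The first two terms telescope along the walk to $V_G(0)$, because $V_G$ vanishes beyond $B$. Therefore, under $P^\Gamma$,
\[
V_G(0)+P_G=E_a+\sum_{\Gamma}y(u,k)\,\E(a-u-k)^++\sum_{\Gamma}y(u,k)\,\Delta_G(u,k)+\sum_{k=A+1}^SC_G(k).
\]
The left side equals $E_a(D_G+P_G/E_a-1)$. On the right, the first two terms do not depend on $G$, and the last two are nonnegative. By Lemma~\ref{lem:slack}, both vanish exactly when $G$ comes from a policy following $\Gamma$.

\textbf{Part II. Proof of 2).}
A minimizer in Part I is Pareto optimal, which gives the ``if'' direction. Conversely, let $G$ be Pareto optimal for a strictly convex $P$, and take $F$ from Corollary~\ref{cor}. Then $F$ and $G$ have equal delay and equal power. Since $C_F\le C_G$ and all $\kappa_k>0$, equation \eqref{eq:power} gives $C_F=C_G$.

The function $d_0=V_G-V_F$ is nonnegative and has $d_0(0)=0$. It satisfies \eqref{eq:super}, with $N$ and $k(u)$ as in Appendix~\ref{app:budget}. The term $a=k(u)-1$ has positive weight. So for $0\le u<N$, $d_0(u)=0$ implies $d_0(u+1)=0$. Hence $d_0=0$ on $[0,N]$. Then $V_G(N)=0$, and so $V_G=V_F$ everywhere. It follows that $\Delta_G=\Delta_F$. By Lemma~\ref{lem:slack}, $G$ comes from a policy following the path of $F$.

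\textbf{Part III. Proof of 3).}
If the rate is a function of the queue length on the support of a gradual steady state, then the gradual policy can be chosen deterministic. Deterministic gradual policies correspond one-to-one to paths without diagonal steps, of which there are $\binom{B+A-1}{A-1}=\binom{Q-1}{A-1}$. By Part I, each is the unique minimizer of a positively weighted sum of delay and power. It is thus the only steady state at a vertex of the corresponding curve.

It remains to see that these steady states are distinct. If a policy may send $s<A$ packets in state $q$, then a batch of size $s+1$ leads to state $q+1$. Consider the lowest state in which two gradual policies differ. In all lower states they send fewer than $A$ packets, since otherwise both would send $A$ from there on. So this state is reachable from $0$ under both policies, and their steady states differ.

\textbf{Part IV. Ties.}
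Let $\Gamma$ have $j\ge1$ diagonal steps. Let $F^-$ follow $\Gamma$ and take the larger rate at every diagonal step, and let $F^+$ take the smaller one. Let $F$ be any policy following $\Gamma$. Driven from an empty buffer by the same arrivals, the three backlogs satisfy $x^-[n]\le x[n]\le x^+[n]$. The coupled system regenerates whenever the queue under $F^+$ is empty.

If $F\ne F^-$, the argument of Part III shows that the lowest state where they differ is reached within a cycle with positive probability. There $x^-<x$ with positive probability, so $D_F>D_{F^-}$. In the same way, $D_F<D_{F^+}$ unless $F=F^+$. Hence the minimizers in Part I form an edge of the curve, whose endpoints are attained only by the steady states of $F^-$ and $F^+$. These two policies differ in $j$ states, each of which has positive probability under both.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:markov}}\label{app:markov}
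\textbf{Part I. Proof of 1) and 2).}
In every steady state, $z$ has the stationary distribution of its chain. So the conditional distribution $\gamma(z,a\mid z')$ of $(z,a)$ given the next state $z'$ does not depend on the scheduler. Put $V(z,u)=\E[(x-u)^+\mid z]$. By conditional independence,
\[
\E[(x+a-t)^+\mid z']=\sum_{z,a}\gamma(z,a\mid z')\,V(z,t-a).
\]
With $c_S(z')=0$, define
\[
\T V(z',u)=\max_{0\le k\le S}\Big\{\sum_{z,a}\gamma(z,a\mid z')\,V(z,u+k-a)-c_k(z')\Big\},\qquad u\ge0 .
\]
Apply Lemma~\ref{lem:split} with $K=S$, separately for each $z'$. This shows that $\T$ maps families of stop-loss functions to families of stop-loss functions. The map preserves order, and \eqref{eq:basic} gives $V_G\ge\T V_G$ for every $G$ that meets the budgets.

The iterates from zero therefore increase to a fixed point $V^*$ that lies below every such $V_G$. It describes a conditional distribution of $x^*\in\{0,\dots,B\}$ given $z$. Split the conditional distribution of $x^*+a$ given each $z'$ by Lemma~\ref{lem:split}. Since $\T V^*=V^*$, the result is a steady state $F$ with $V_F=V^*$, and it meets the budgets. This proves 2). Statement 1) follows from property 2) of the lemma.

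\textbf{Part II. Proof of 3).}
Now $\gamma(z,a\mid z')=\Pr\{z\}\,\alpha_a$. So the averages over $z$ of the iterates are the iterates of
\[
\overline{\T}V(u)=\E_z\max_{0\le k\le S}\big\{\E_aV(u+k-a)-c_k(z)\big\}.
\]
Let $V_F$ and $V_G$ denote the unconditional stop-loss functions. Then $V_F=\overline{\T}V_F$ and $V_G\ge\overline{\T}V_G$. As the limit of the iterates from zero, $V_F$ lies below every nonnegative $V$ with $V\ge\overline{\T}V$.

Fix $u\ge0$. Put $d=V_G-V_F$ and $\delta=\min_{u<v\le u+S}d(v)$. Define
\[
W(v)=\begin{cases}\min\{V_F(v),\,V_G(v)-\delta\},&v\le u+S,\\ V_F(v),&v>u+S.\end{cases}
\]
By the choice of $\delta$, we have $W=V_F$ on $(u,\infty)$. For $v\le u$, we have $V_G(v)-\delta\ge V_G(u+1)-\delta\ge V_F(u+1)\ge0$. So $W\ge0$.

Since $W\le V_F$, we have $\overline{\T}W\le V_F$. For $0\le v\le u$, the value $\overline{\T}W(v)$ involves only arguments up to $u+S$, so also $\overline{\T}W(v)\le\overline{\T}V_G(v)-\delta\le V_G(v)-\delta$. Hence $W\ge\overline{\T}W$, and consequently $W\ge V_F$.

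At $u$, this says that $d(u)\ge\delta$, that is, $d(u)\ge d(v)$ for some $v$ with $u<v\le u+S$. As in Part II of Appendix~\ref{app:compare}, identity \eqref{eq:diff} now gives $\Pr\{x_G>u\}\ge\Pr\{x_F>u+S-1\}$.\hfill$\blacksquare$

\end{document}
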